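\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\II{\mathcal{I}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Nonlinear Hidden Markov Models\\ Where the State Noise Becomes a Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a smooth nonlinear partially observed diffusion of any dimension on a
finite time interval, with state noise $\psi\to0$ and observation noise
$\varepsilon=o(\psi)$. The observed function of the state has a nondegenerate
diffusion matrix and a known initial value, and the initial uncertainty is
Gaussian of order $\psi$. If $\psi^5/\varepsilon\to0$, the model is
asymptotically equivalent to an explicit conditionally Gaussian one. This gives
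a finite-dimensional filter which is optimal up to $o(\psi)$. If
$\psi^3/\varepsilon\to\kappa<\infty$, the limit error solves a Riccati equation
with an additional sensor of strength $\kappa$, created by the state noise. Two
thresholds are sharp over this class of systems. The extended Kalman filter is
always asymptotically optimal if and only if $\psi^3/\varepsilon\to0$, and the
conditional law is always asymptotically Gaussian if and only if
$\psi^5/\varepsilon\to0$. Examples show that higher state noise can reduce the
optimal filtering error, and that higher observation noise can reduce the error
of the extended Kalman filter.
\end{abstract}

\noindent MSC 2020 Classification: 62M20, 60G35, 93E11, 62M05.

\noindent{\sl Key words: Nonlinear filtering, small noise, extended Kalman
filter, conditionally Gaussian model, local asymptotic normality.}

\section{Introduction}

The object of this paper is the nonlinear system
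\begin{align}
\dd X_t&=f(t,Y_t)\,\dd t+\varepsilon\,\dd W_t, & X_0&=0,\label{obs}\\
\dd Y_t&=a(t,Y_t)\,\dd t+\psi\,b(t,Y_t)\,\dd V_t, & Y_0&=y_0+\psi u,\label{state}
\end{align}
on $[0,T]$. Here $X_t\in\RR^n$, $Y_t\in\RR^d$, and the Wiener processes $V,W$
and the vector $u$ are independent. The path $X^t=(X_s,\,s\le t)$ is observed
and $Y$ is hidden. Unknown parameters are included as constant coordinates of
$Y$. Both noises are small, and the observation noise is the smaller one:
\begin{equation}\label{regime}
\psi=\psi_\varepsilon\to0,\qquad \eta=\varepsilon/\psi\to0 .
\end{equation}

The state stays within $O(\psi)$ of the solution $y_t$ of $\dot y=a(t,y)$
started at $y_0$. When $d>n$ the sensor leaves some directions unresolved, and
the error of the optimal filter $\hat Y_t=\Ex(Y_t|X^t)$ is in general of order
$\psi$. We therefore study the conditional law of $U_t=(Y_t-y_t)/\psi$. A
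filter $\bar Y$ is called {\it asymptotically optimal} if
$(\bar Y_t-\hat Y_t)/\psi\to0$ in probability for every $t$.

The usual approximation of $\hat Y$ is the extended Kalman filter (EKF). With
$A=\nabla a$, $H=\nabla f$ and $\Gamma=bb^\top$ it reads
\begin{equation}\label{ekf}
\begin{aligned}
\dd\check Y&=a\,\dd t+\psi G\,\dd\check R, &
\dd\check R&=\varepsilon^{-1}(\dd X-f\,\dd t),\\
\dot{\check\gamma}&=A\check\gamma+\check\gamma A^\top+\Gamma-GG^\top,\quad &
G&=\eta^{-1}\check\gamma H^\top .
\end{aligned}
\end{equation}
All coefficients here are taken at $(t,\check Y_t)$, and $\psi^2\check\gamma_t$
is the error covariance which the filter reports. Linearization changes $f$ by
$O(\psi^2)$. The observation noise hides this change only if
$\psi^2\ll\varepsilon$, so for more precise sensors it is not clear that
\eqref{ekf} is a good filter.

Let us recall what is known. The case $\psi=\varepsilon$ is treated in
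\cite{Kut94}. Expansions of the filter for $\psi\to0$ with fixed observation
noise are given in \cite{Kur25,Kur26}. Picard \cite{Pic86,Pic91} constructed
approximate filters for small observation noise and proved efficiency of the
EKF under assumptions such as injectivity of $f$; see \cite{Kut25,NKW25} for
recent work on this filter. For non-injective $f$ and fixed state noise, the
quadratic variation of $f(t,Y_t)$ is known to carry information about the state
\cite{FP89,JL97}, and Picard \cite{Pic93} used it to build a filter with two
time scales.

Our starting point is the work of Kutoyants \cite{Kut20} on the scalar linear
model in the regime \eqref{regime}. There an unknown parameter is estimated at
the rate $\sqrt{\varepsilon/\psi}$, so that the state noise helps. The result is
obtained for $\psi^3/\varepsilon\to\infty$, and a one-step estimator is proposed
under the further condition $\psi^5/\varepsilon\to0$. In that model, with zero
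initial state, these conditions come from the method, since $X/\psi$ depends on
the noise levels only through $\eta$.

We show that for nonlinear systems both conditions mark true transitions.
Suppose that the coefficients are smooth, the matrix $\Sigma=H\Gamma H^\top$ is
nondegenerate along $y_t$, the value $f(0,Y_0)$ is known and $u$ is Gaussian.

\begin{itemize}
\item If $\psi^5/\varepsilon\to0$, the model can be replaced by an exactly
solvable one. Its filter is finite-dimensional and asymptotically optimal for
\eqref{obs}--\eqref{state} (Theorems \ref{T1} and \ref{T2}). No observability
condition is needed, and $\Gamma$ may be degenerate.

\item If $\psi^3/\varepsilon\to\kappa<\infty$, the optimal error covariance is
$\psi^2(\gamma^\kappa_t+o(1))$. The equation for $\gamma^\kappa$ is that of the
linearized system plus the term $-\kappa\gamma^\kappa J\gamma^\kappa$, where
\[
J_{ij}=\tfrac12\tr\left(\partial_iS\,S^{-1}\partial_jS\right),\qquad
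S=\Sigma^{1/2}.
\]
So the system behaves as if a second sensor measured $S(t,Y_t)$. The same term
enters the Fisher information (Theorem \ref{T3}).

\item If $\kappa=0$, the EKF is asymptotically optimal. If $0<\kappa<\infty$ and
the level sets of $f$ have zero curvature along $y_t$, the EKF also behaves as
if it had a second sensor, but in general the wrong one. We find its limit error
and a criterion for its optimality (Theorem \ref{T4}).

\item Over the whole class, $\psi\asymp\varepsilon^{1/3}$ is the exact threshold
for optimality of the EKF, and $\psi\asymp\varepsilon^{1/5}$ is the exact
threshold for Gaussianity of the conditional law (Theorem \ref{T5}).
\end{itemize}

We know of no earlier description of the optimal filter, or of the EKF, at these
thresholds. Several ingredients are classical. The reduced Riccati equation for
noiseless linear observations is due to Bryson and Johansen \cite{BJ65}. The
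matrix $J$ is the Fisher information for a nonrandom volatility observed in
noise \cite{GJ01,Rei11,BHMR14,Kut19}. Learning noise parameters from
correlations of the innovations goes back to Mehra \cite{Meh70}. Ljung
\cite{Lju79} showed that the EKF for a parameter of a linear system lacks the
derivative of the gain, and our equation \eqref{N} is a sensitivity equation of
that kind. The difficulty here is that the volatility is a function of the
hidden state, which is driven by the same noise as the observed signal.

\section{Main results}

Besides $A,H,\Gamma,\Sigma$ and $S$, introduce the functions
\begin{gather*}
F=\nabla(\partial_tf+Ha),\qquad g=\Gamma H^\top\Sigma^{-1},\qquad \pi=I-gH,\\
\bar A=A-gF,\qquad Q=\pi\Gamma\pi^\top=\Gamma-g\Sigma g^\top .
\end{gather*}
Note that $Hg=I$ and $\pi$ is a projection on $\ker H$. Unless stated otherwise,
{\it a coefficient written without arguments is evaluated at $(t,y_t)$}. Dots
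denote time derivatives and $\partial_i=\partial/\partial y_i$. For a family
$\Theta=(\Theta_1,\dots,\Theta_d)$ of $n\times n$ matrices we write
$\Theta[v]=\sum_iv_i\Theta_i$. The family $(\partial_iS)$ is denoted by $S'$.

{\it Conditions} $\mathcal A$.
\begin{description}
\item[$\mathcal A_1$.] {\it The functions $a,b,f$ are infinitely differentiable
on $[0,T]\times\RR^d$, and $a,b$ grow at most linearly in $y$.}
\item[$\mathcal A_2$.] {\it The matrix $\Sigma(t,y_t)$ is positive definite for
all $t\in[0,T]$.}
\item[$\mathcal A_3$.] {\it The vector $u$ has finite moments of all orders and
takes values in a linear subspace $\UU$, possibly $\{0\}$, such that
$f(0,\cdot)$ is constant on $y_0+\UU$.}
\item[$\mathcal A_4$.] {\it The relations \eqref{regime} hold.}
\end{description}

Put
\[
\kappa_\varepsilon=\frac{\psi^3}{\varepsilon}=\frac{\psi^2}{\eta},\qquad
\delta=\psi+\sqrt\eta,\qquad
\rho=\frac{\delta^2}{\sqrt\eta}
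=\sqrt{\frac\varepsilon\psi}+2\psi+\sqrt{\frac{\psi^5}\varepsilon}.
\]

The filter has two stages. The first one tracks the observed signal:
\begin{gather}
\eta\dot K=\Sigma-K^2,\qquad \dd\hat Z=K\,\dd R,\qquad
\dd R=\varepsilon^{-1}\big(\dd X-f\,\dd t-\psi\hat Z\,\dd t\big),\label{R}\\
\eta\,\dd(Nv)=(Fv-KNv)\,\dd t+\psi S'[v]\,\dd R,\qquad v\in\RR^d.\label{N}
\end{gather}
All initial values are zero, and $N$ is an $n\times d$ matrix. The paths $R^t$
and $X^t$ determine each other. Let $h=N/\max(1,\sqrt\eta\,|N|)$, which is a
bounded nonanticipative functional of $R$. The second stage is
\begin{equation}\label{filter}
\begin{aligned}
\dd m&=\bar Am\,\dd t+gK\,\dd R+\gamma h^\top(\dd R-hm\,\dd t),\qquad m_0=0,\\
\dot\gamma&=\bar A\gamma+\gamma\bar A^\top+Q-\gamma h^\top h\gamma,
\end{aligned}
\end{equation}
where $\gamma_0$ is the covariance of $u$.

We use the following theorem (\cite{LS01}, Theorems 12.6 and 12.7). Let
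\[
\dd\theta=(a_0+a_1\theta)\,\dd t+b_1\dd w_1+b_2\dd w_2,\qquad
\dd\xi=(c_0+c_1\theta)\,\dd t+\dd w_2,\quad \xi_0=0,
\]
where the Wiener processes $w_1,w_2$ and the Gaussian vector $\theta_0$ are
independent. Suppose that the coefficients are nonanticipative functionals of
$\xi$, that $a_1,c_1,b_1,b_2$ are bounded and that $a_0,c_0$ grow at most
linearly. Then the law of $\theta_t$ given $\xi^t$ is
$\mathcal N(\hat\theta_t,P_t)$, where
\begin{equation}\label{LS}
\begin{aligned}
\dd\hat\theta&=(a_0+a_1\hat\theta)\,\dd t+(b_2+Pc_1^\top)\,\dd\bar w,\\
\dot P&=a_1P+Pa_1^\top+b_1b_1^\top+b_2b_2^\top
-(b_2+Pc_1^\top)(b_2+Pc_1^\top)^\top .
\end{aligned}
\end{equation}
The innovation $\dd\bar w=\dd\xi-(c_0+c_1\hat\theta)\dd t$ is a Wiener process
in the filtration of $\xi$.

In particular, for $u\sim\mathcal N(0,\gamma_0)$, the equations \eqref{filter}
are the exact filter of the model
\begin{align}
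\dd R&=hU^*\dd t+\dd B^*,\label{Rstar}\\
\dd U^*&=\bar AU^*\dd t+gK\,\dd R+\pi b\,\dd V^1,\qquad U_0^*=u,\label{Ustar}
\end{align}
with independent Wiener processes $B^*,V^1$. Denote by $\Pb^*$ the law of
$(U^*,R)$ in this model, and by $\|\cdot\|_{TV}$ the total variation distance.

\begin{theorem}\label{T1}
Let conditions $\mathcal A$ hold. On an extension of the probability space of
\eqref{obs}--\eqref{state} there is a continuous process $U^*$ such that, for
every $p\ge2$,
\[
\sup_{t\le T}\|U_t-U^*_t\|_{L^p}\le C_p\,\delta,\qquad
\|\mathcal L(U^*,R)-\Pb^*\|_{TV}\le C\rho .
\]
The constants depend on $u$ only through bounds on its moments.
\end{theorem}

\begin{proof}
The observed signal has a random volatility, and a change of measure cannot
alter a volatility. We therefore split the signal into a conditionally Gaussian
part and a rapidly mean-reverting remainder, small enough to be absorbed by $W$.
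Then we linearize the Kalman filter of the first part.

We begin with two reductions. First, replace $a$ and $f$ by their affine parts
at $y_t$, and $b$ by $b(t,y_t)$, plus the corresponding remainders multiplied by
a smooth cutoff in $|y-y_t|$. If the cutoff radius is small, then
$c^2I\le\Sigma(t,y)\le C^2I$ everywhere. The functions $A,H,F,b,g,S,\pi$ become
bounded with bounded derivatives, and $\mathcal A_3$ is preserved. For both
systems $\sup_t|U_t|$ has bounded moments of all orders, so they coincide
outside an event of probability $O(\psi^q)$ for every $q$. It is thus enough to
treat the modified system.

Second, let $V'$ be a new independent Wiener process. With coefficients taken at
$(t,Y_t)$, put
\[
\Pi=b^\top H^\top\Sigma^{-1}Hb,\qquad \dd V^0=S^{-1}Hb\,\dd V,\qquad
\dd V^1=(I-\Pi)\,\dd V+\Pi\,\dd V' .
\]
The matrix $\Pi$ is an orthogonal projection. By L\'evy's theorem $V^0,V^1,W$
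are independent Wiener processes, and
$b\,\dd V=gS\,\dd V^0+\pi b\,\dd V^1$ at $(t,Y_t)$.

Below, $x=O(r_t)$ means that $\|x_t\|_{L^p}\le C_pr_t$ for every $p\ge2$, all
$t\le T$ and all small $\varepsilon$. We put $e_t=\exp(-ct/2\eta)$.

\begin{lemma}\label{L1}
{\rm(i)} Let $\Sigma^\circ_t$ be continuous and symmetric, with
$c^2I\le\Sigma^\circ\le C^2I$. The solution of
$\eta\dot K^\circ=\Sigma^\circ-(K^\circ)^2$, $K^\circ_0=0$, is symmetric and
bounded. The transition matrix of $\eta\dot x=-K^\circ x$ from $s$ to $t$ has
norm at most $2e^{-c(t-s)/\eta}$. Moreover, $K-S=O(\eta+e_t)$.

{\rm(ii)} Let $w$ be a Wiener process and
\[
\eta\,\dd x=(-Kx+\phi)\,\dd t+\sqrt\eta\,\sigma\,\dd w,
\]
with adapted $\phi,\sigma=O(r+r'e_t)$ and $x_0=O(r')$. Then $x=O(r+r'e_t)$ and
\begin{equation}\label{sup}
\big\|\sup\nolimits_t|x_t|\big\|_{L^p}\le C_p\,\eta^{-1/p}(r+r').
\end{equation}
The same holds for matrix equations with $-xK$ or $-Kx-xK$ in place of $-Kx$.
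\end{lemma}

\begin{proof}
Almost everywhere, the extreme eigenvalues $\lambda$ of $K^\circ$ satisfy
$c^2-\lambda^2\le\eta\dot\lambda\le C^2-\lambda^2$. Hence
$c\tanh(ct/\eta)I\le K^\circ\le CI$, and the norm of the transition matrix is at
most $\cosh(cs/\eta)/\cosh(ct/\eta)$. The bound on $K-S$ follows from
\[
\eta(\dot K-\dot S)=-K(K-S)-(K-S)S-\eta\dot S .
\]
Since $K$ is nonrandom, the first bound in (ii) follows from variation of
constants and the Minkowski and Burkholder inequalities. The equation then shows
that the supremum of $|x|$ over an interval of length $\eta$ has $L^p$ norm at
most $C_p(r+r')$. Summing $p$-th powers gives \eqref{sup}.
\end{proof}

The next lemma is the standard entropy bound for a change of drift.

\begin{lemma}\label{L2}
Consider a stochastic differential equation with locally Lipschitz coefficients
of linear growth and a given initial value. Let $w$ be a Wiener process and let
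$\phi$ be progressively measurable. The laws of the solutions driven by $w$ and
by $w+\int\phi\,\dd t$ differ in total variation by at most
$(\Ex\int_0^T|\phi|^2\dd t)^{1/2}$.
\end{lemma}

\begin{proof}
Set $\phi$ to zero after $\int|\phi|^2\dd t$ reaches $j$. The shifted process is
then a Wiener process under the Girsanov measure. The entropy of the original
measure relative to it is at most $\frac12\Ex\int|\phi|^2\dd t$. Apply Pinsker's
inequality and let $j\to\infty$.
\end{proof}

Define $U^*$ by \eqref{Ustar}, using the actual process $R$ from \eqref{R}. Put
$S^*=S(t,y_t+\psi U^*_t)$. The intermediate model consists of \eqref{Ustar} and
\begin{equation}\label{inter}
\dd Z^*=FU^*\dd t+S^*\dd V^0,\quad
\dd R=\eta^{-1}(Z^*-\hat Z)\,\dd t+\dd W,\quad \dd\hat Z=K\,\dd R,
\end{equation}
with $Z^*_0=\hat Z_0=R_0=0$. Denote its law by $\widetilde\Pb$.

\begin{lemma}\label{L3}
We have $U-U^*=O(\delta)$. The actual law of $(U^*,R)$ and its law under
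$\widetilde\Pb$ differ in total variation by at most $C\rho$.
\end{lemma}

\begin{proof}
Let $Z=(f(t,Y_t)-f(t,y_t))/\psi$. Then $Z_0=0$ by $\mathcal A_3$, and
$\dd R=\eta^{-1}(Z-\hat Z)\dd t+\dd W$. The It\^o and Taylor formulas give
\begin{align*}
\dd Z&=(FU+O(\psi))\,\dd t+S(t,Y_t)\,\dd V^0,\\
\dd U&=(\bar AU+O(\psi))\,\dd t+g\,\dd Z+\pi b\,\dd V^1+O(\psi)\,\dd(V^0,V^1).
\end{align*}
The difference $x=Z-\hat Z$ satisfies
\[
\eta\,\dd x=(-Kx+O(\eta))\,\dd t+\eta\,\big(S(t,Y_t)\,\dd V^0-K\,\dd W\big),
\]
so $x=O(\sqrt\eta)$ by Lemma \ref{L1}. The process $z=U-U^*-gx$ starts at zero
and
\[
\dd z=\big(\bar Az+(\bar Ag-\dot g)x+O(\psi)\big)\dd t+O(\psi)\,\dd(V^0,V^1).
\]
Gronwall's lemma gives $U-U^*=O(\delta)$. Hence $S(t,Y_t)-S^*=O(\psi\delta)$.

Now define the remainder $D$ by
\[
\dd D=-\eta^{-1}D\,\dd t+\big(S(t,Y_t)-S^*\big)\dd V^0,\qquad D_0=0 .
\]
By Burkholder's inequality $D=O(\psi\delta\sqrt\eta)$, and so $D/\eta=O(\rho)$.
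Put $Z^*=Z-D$. Then \eqref{inter} holds with $\dd W$ replaced by
$\dd W+\eta^{-1}D\,\dd t$ and $\dd V^0$ replaced by
\[
\dd V^0+(S^*)^{-1}\big(F(U-U^*)+O(\psi)+\eta^{-1}D\big)\dd t .
\]
Both added drifts are $O(\rho)$, because $\psi\le\delta\le\rho$. It remains to
apply Lemma \ref{L2}.
\end{proof}

From now on we work under $\widetilde\Pb$. Let $\mathcal G_t$ be generated by
$u$ and by $R,V^1$ up to time $t$. The processes $U^*,\hat Z,S^*$ are adapted to
this filtration. For fixed $u$ we may therefore apply \eqref{LS} with
$\theta=Z^*$ and $\xi=(R,V^1)$. The conditional mean $M$ and the conditional
covariance $\eta K^*$ of $Z^*$ satisfy
\[
\dd M=FU^*\dd t+K^*\dd B,\qquad \eta\dot K^*=(S^*)^2-(K^*)^2 ,
\]
with zero initial values. Here
\[
\dd B=\dd R-\beta\,\dd t,\qquad \beta=(M-\hat Z)/\eta,
\]
and $(B,V^1)$ is a $\mathcal G_t$-Wiener process. Put $k=K^*-K$ and
$L=\psi S'[U^*]$.

\begin{lemma}\label{L4}
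Under $\widetilde\Pb$ we have $U^*=O(1)$ and $\beta,N=O(\delta/\sqrt\eta)$.
Moreover,
\[
k-L=O(\psi\delta+\psi e_t),\qquad
\beta-NU^*=O(\rho+\psi e_t/\sqrt\eta),\qquad N-h=O(\rho).
\]
\end{lemma}

\begin{proof}
Let $x=Z^*-\hat Z$. As in Lemma \ref{L1},
$\|x_t\|_{L^p}\le C_p(\sqrt\eta+\eta\sup_{s\le t}\|U_s^*\|_{L^p})$. Since
\[
\dd(U^*+gx)=(AU^*+\dot gx)\,\dd t+gS^*\dd V^0+\pi b\,\dd V^1,
\]
Gronwall's lemma gives $U^*=O(1)$. From
$\eta\dot k=(S^*)^2-\Sigma-K^*k-kK$ and Lemma \ref{L1}(i) we get $k=O(\psi)$.
Next,
\begin{equation}\label{beta}
\eta\,\dd\beta=\dd M-K\,\dd R=(FU^*-K\beta)\,\dd t+k\,\dd B .
\end{equation}
Thus $\beta=O(1+\psi/\sqrt\eta)=O(\delta/\sqrt\eta)$. Substituting
$\dd R=\beta\,\dd t+\dd B$ in \eqref{N} gives the same bound for $N$. Hence
$|N-h|\le\sqrt\eta\,|N|^2=O(\rho)$.

We have $(S^*)^2-\Sigma=SL+LS+O(\psi^2)$ and $k^2=O(\psi^2)$. Therefore
\[
\eta\,\dd(k-L)=\big[-K(k-L)-(k-L)K+O(\psi^2+\psi\eta+\psi e_t)\big]\dd t
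-\eta\,\dd L .
\]
By \eqref{Ustar}, $L$ has drift $O(\psi\delta/\sqrt\eta)$ and diffusion
coefficient $O(\psi)$, and $L_0=O(\psi)$. Lemma \ref{L1} gives the bound on
$k-L$.

Finally, let $z=\beta-NU^*$. By \eqref{N}, \eqref{Ustar}, \eqref{beta} and the
product rule,
\begin{align*}
\eta\,\dd z={}&\big[-Kz-L\beta-\eta N(\bar AU^*+gK\beta)+O(\psi)\big]\dd t\\
&+(k-L)\,\dd B-\eta N\big(gK\,\dd B+\pi b\,\dd V^1\big),
\end{align*}
where $O(\psi)$ comes from the bracket of $N$ and $U^*$. The drift terms other
than $-Kz$ are $O(\rho)$. The diffusion coefficients are
$O(\delta^2+\psi e_t)$. Lemma \ref{L1} gives the bound on $z$.
\end{proof}

By Lemma \ref{L4}, under $\widetilde\Pb$,
\[
\Ex\int_0^T|\beta-hU^*|^2\dd t\le C(\rho^2+\psi^2)\le C\rho^2 .
\]
The process $(R,N,U^*)$ solves \eqref{N}, \eqref{Rstar}, \eqref{Ustar} with
$B^*=B+\int(\beta-hU^*)\,\dd t$. By Lemma \ref{L2}, the law of $(U^*,R)$ under
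$\widetilde\Pb$ is within $C\rho$ of $\Pb^*$. Together with Lemma \ref{L3}, this
proves the theorem.
\end{proof}

We now describe the optimal filter. For two families $\Theta,\Xi$ of matrices
and $\kappa\ge0$ define
\[
J(\Theta,\Xi)_{ij}=\tfrac12\tr\big(\Theta_i^\top S^{-1}\Xi_j\big),\qquad
\II(\Theta,\Xi)=F^\top\Sigma^{-1}F+\kappa J(\Theta,\Xi).
\]
Put $J=J(S',S')$ and $\II=\II(S',S')$. Let $\gamma^\kappa$ be the solution of
\begin{equation}\label{ric}
\dot\gamma^\kappa=\bar A\gamma^\kappa+\gamma^\kappa\bar A^\top+Q
-\gamma^\kappa\,\II\,\gamma^\kappa,\qquad \gamma^\kappa_0=\gamma_0 .
\end{equation}
For the linearized system $J=0$, which is the same as taking $\kappa=0$. We
denote by $d_{BL}$ the bounded Lipschitz distance between probability measures.

\begin{theorem}\label{T2}
Let conditions $\mathcal A$ hold and $u\sim\mathcal N(0,\gamma_0)$.

{\rm(i)} For all $t\le T$,
\begin{equation}\label{BL}
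\Ex\,d_{BL}\big(\mathcal L(U_t|X^t),\mathcal N(m_t,\gamma_t)\big)\le C\rho .
\end{equation}
If $\psi^5/\varepsilon\to0$, the filter $y_t+\psi m_t$ is asymptotically
optimal.

{\rm(ii)} If $\psi^3/\varepsilon\to\kappa\in[0,\infty)$, then
$\gamma\to\gamma^\kappa$ uniformly in probability, and
\[
\psi^{-2}\,\Ex(Y_t-\hat Y_t)(Y_t-\hat Y_t)^\top\longrightarrow\gamma^\kappa_t .
\]

{\rm(iii)} If $\psi^3/\varepsilon\to\infty$, then
$\psi^{-2}\int_0^T\Ex\,\big|S'[Y_t-\hat Y_t]\big|^2\dd t\to0$.
\end{theorem}

\begin{proof}
Under $\Pb^*$ the law of $U^*_t$ given $R^t$ is $\mathcal N(m_t,\gamma_t)$. The
mean total variation distance between two conditional laws is at most twice the
distance between the joint laws. Replacing $U^*_t$ by $U_t$ adds at most
$\Ex|U_t-U^*_t|$ to the mean of $d_{BL}$. So Theorem \ref{T1} gives \eqref{BL}.

The conditional fourth moment of $U_t$ is bounded in probability, and weak
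convergence of Gaussian laws implies convergence of their parameters. Hence, if
$\rho\to0$, then in probability
\begin{equation}\label{mom}
\Ex(U_t|X^t)-m_t\to0,\qquad \mathrm{Cov}(U_t|X^t)-\gamma_t\to0 .
\end{equation}
This proves (i).

For (ii) we average the fast process $N$. Write
$\varphi\rightharpoonup\bar\varphi$ if
\[
\sup_{t\le T}\Big|\int_0^t(\varphi_s-\bar\varphi_s)z_s\,\dd s\Big|\to0
\]
in probability for every family of scalar processes $z$ which is tight in
$C[0,T]$. Let $N^\Theta$ be the solution of \eqref{N} with $S'$ replaced by a
smooth nonrandom family $\Theta$.

\begin{lemma}\label{L5}
If $\kappa_\varepsilon\to\kappa<\infty$, then under $\widetilde\Pb$
\[
N^\Theta=O(1),\qquad N^\Theta\rightharpoonup S^{-1}F,\qquad
(N^\Theta)^\top N^\Xi\rightharpoonup\II(\Theta,\Xi).
\]
\end{lemma}

\begin{proof}
Now $\psi\le C\sqrt\eta$ and $\beta=O(1)$. By Lemma \ref{L1},
\[
N^\Theta=S^{-1}F+\sqrt{\kappa_\varepsilon}\,\xi^\Theta+O(\sqrt\eta+e_t),
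\]
where the columns of $\xi^\Theta$ start at zero and solve
$\eta\,\dd\xi_i=-K\xi_i\,\dd t+\sqrt\eta\,\Theta_i\,\dd B$. The pair
$(\xi^\Theta,\xi^\Xi)$ is a centred Gaussian process, and its covariance at
times $s,t$ is bounded by $Ce^{-c|t-s|/\eta}$. So the time integrals of its
entries, and of their pairwise products, have variance $O(\eta)$. For $t>0$,
\[
\Ex\,(\xi^\Theta_i)^\top\xi^\Xi_j\longrightarrow
\tr\int_0^\infty e^{-Sr}\,\Xi_j\Theta_i^\top e^{-Sr}\dd r=J(\Theta,\Xi)_{ij}.
\]
This proves both limits for $z\equiv1$ and fixed $t$. The integrands are $O(1)$,
so the general case follows by approximating $z$ with step functions.
\end{proof}

By comparison, $\gamma$ is nonnegative definite and bounded uniformly in
$\varepsilon$. Under $\widetilde\Pb$ we have $\dot\gamma=O(1)$, so $\gamma$ is
tight in $C[0,T]$. Lemmas \ref{L4} and \ref{L5} give
$h^\top h\rightharpoonup\II$. Hence $\gamma$ satisfies the integral form of
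\eqref{ric} up to a uniformly vanishing error, and $\gamma\to\gamma^\kappa$ by
Gronwall's lemma. By Lemma \ref{L3} this also holds under the true law. Now (ii)
follows from \eqref{mom} and uniform integrability.

For (iii), fix $\kappa>0$ and add independent noise to $X$, raising
$\varepsilon$ to $\psi^3/\kappa$. This cannot reduce the optimal error. Since
$|S'[v]|^2\le Cv^\top Jv$, part (ii) bounds the upper limit in (iii) by
\[
C\int_0^T\tr(J\gamma^\kappa)\,\dd t\le
C\Big(\int_0^T\tr(\gamma^\kappa J\gamma^\kappa)\,\dd t\Big)^{1/2}
\le C\kappa^{-1/2}.
\]
The last inequality comes from integrating \eqref{ric}, since $\gamma^\kappa$ is
bounded uniformly in $\kappa$. Let $\kappa\to\infty$.
\end{proof}

Suppose next that $Y_0\in y_0+\UU$ is an unknown parameter. Denote by $\Pb_u$
the law of $X^T$ for nonrandom $u\in\UU$. Compute $m,\gamma,\gamma^\kappa$ with
$\gamma_0=0$, and define
\[
\dot\Psi=(\bar A-\gamma h^\top h)\Psi,\qquad
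\dot\Psi^\kappa=(\bar A-\gamma^\kappa\II)\Psi^\kappa,\qquad
\Psi_0=\Psi^\kappa_0=I .
\]

\begin{theorem}\label{T3}
Let conditions $\mathcal A$ hold and
$\psi^3/\varepsilon\to\kappa\in[0,\infty)$. Then the family $\Pb_u$ is locally
asymptotically normal: for each $u\in\UU$, under $\Pb_0$,
\[
\ln\frac{\dd\Pb_u}{\dd\Pb_0}=u^\top\Delta_\varepsilon
-\frac12u^\top\mathrm I_\kappa u+o_P(1),\qquad
\mathrm I_\kappa=\int_0^T(\Psi^\kappa)^\top\II\,\Psi^\kappa\,\dd t,
\]
where $\Delta_\varepsilon=\int_0^T\Psi^\top h^\top(\dd R-hm\,\dd t)
\Longrightarrow\mathcal N(0,\mathrm I_\kappa)$.
\end{theorem}

\begin{proof}
In the model \eqref{Rstar}--\eqref{Ustar} with initial value $u$, the
conditional mean of $U^*$ is $m+\Psi u$. So $R$ has drift $h(m+\Psi u)$ in its
own filtration, and the log-likelihood ratio equals
\[
u^\top\Delta_\varepsilon-\frac12\int_0^T|h\Psi u|^2\dd t .
\]
The argument used above for $\gamma$ gives $\Psi\to\Psi^\kappa$ uniformly in
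probability, and then $\int_0^T\Psi^\top h^\top h\Psi\,\dd t\to\mathrm I_\kappa$.
The central limit theorem for stochastic integrals proves the claim for this
model. By Theorem \ref{T1}, applied at $0$ and at $u$, the likelihood ratios of
the two models differ by $o_P(1)$.
\end{proof}

We turn to the EKF \eqref{ekf}, started at $\check Y_0=y_0$,
$\check\gamma_0=\gamma_0$. Introduce the gain field $\ell=gS$, a function of
$(t,y)$. Since $S=H\ell$,
\[
\partial_iS=\check S_i+H\,\partial_i\ell,\qquad\text{where}\quad
\check S_i=(\partial_iH)\,\ell .
\]
The next theorem shows that the EKF accounts for the first term and ignores the
second. Put $\check\II=\II(\check S,\check S)$ and
$\II^\times=\II(\check S,S')$. Let $\check\gamma^\kappa$ solve \eqref{ric} with
$\check\II$ in place of $\II$, and let
\begin{equation}\label{E}
\dot E=(\bar A-\check\gamma^\kappa\II^\times)E
+E(\bar A-\check\gamma^\kappa\II^\times)^\top
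+Q+\check\gamma^\kappa\check\II\check\gamma^\kappa,\qquad E_0=\gamma_0 .
\end{equation}

{\it Condition} $\mathcal B$. {\it For all $t$ and $j$,
$v^\top\nabla^2f_j(t,y_t)v=0$ whenever $H(t,y_t)v=0$.}

\begin{theorem}\label{T4}
Let conditions $\mathcal A$ hold, $u\sim\mathcal N(0,\gamma_0)$ and
$\psi^3/\varepsilon\to\kappa\in[0,\infty)$. If $\kappa>0$, assume also
$\mathcal B$. Then $\check\gamma\to\check\gamma^\kappa$ uniformly in
probability, and
\[
(Y_t-\check Y_t)/\psi\Longrightarrow\mathcal N(0,E_t).
\]
If $\kappa=0$, the EKF is asymptotically optimal. If $\kappa>0$, it is
asymptotically optimal if and only if $\sum_iv_iH\partial_i\ell=0$ for every $t$
and every $v$ in the range of $\gamma^\kappa_t$.
\end{theorem}

\begin{proof}
We use the modified coefficients. This is allowed because we shall show that
$\sup_t|\check Y_t-y_t|=O_P(\psi)$. The EKF is a functional of $R$, so by Lemma
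\ref{L3} we may work under $\widetilde\Pb$. Now $\psi,\delta,\rho\le C\sqrt\eta$,
and $\check\gamma$ is bounded by comparison. Put
\begin{gather*}
\mu=\frac{\check Y-y}{\psi},\qquad \zeta=U^*-\mu,\qquad
\check Z=\frac{f(t,\check Y_t)-f(t,y_t)}{\psi},\qquad
\nu=\frac{M-\check Z}{\eta},\\
\check K=H(t,\check Y_t)\,G,\qquad \check k=\check K-K,\qquad
\check N=N^{\check S},\qquad \tilde G=gK+\check\gamma\check N^\top .
\end{gather*}
Then $\dd\check R=\nu\,\dd t+\dd B$ and $\check K$ is symmetric. We shall show
that $G\approx\tilde G$ and $\nu\approx N\zeta$.

The processes $\mu,G,\nu,\check k$ start at zero; for $G$ this follows from
$\mathcal A_3$. Fix $\Lambda>0$ and let $\tau$ be the first time at which
\begin{equation}\label{tau}
|\mu|=\Lambda,\qquad\text{or}\qquad |G|+|\nu|=\eta^{-1/20},
\qquad\text{or}\qquad |\check k|=\eta^{2/5}.
\end{equation}
The estimates below refer to processes multiplied by the indicator of
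$\{t\le\tau\}$, and constants may depend on $\Lambda$. Lemma \ref{L1} is applied
with $\phi,\sigma$ multiplied by this indicator, which does not change the
solution before $\tau$.

Let $f''[z]$ be the matrix with columns $\nabla^2f_j\,z$. With all coefficients
taken at $(t,\check Y_t)$, It\^o's formula gives
\[
\dd H^\top=\big(F^\top-A^\top H^\top+O(\eta^{9/10})\big)\dd t
+\psi f''[G\,\dd\check R].
\]
We apply the product rule to $\eta\check K=H\check\gamma H^\top$ and
$\eta G=\check\gamma H^\top$, and It\^o's formula to $\check Z$. After expanding
the coefficients at $(t,y_t)$ and using the bounds \eqref{tau}, we obtain
\begin{align}
\eta\,\dd\check k&=\big[S\check L+\check LS-K\check k-\check kK
+O(\eta^{4/5})\big]\dd t+O(\eta^{7/5})\,\dd B,\label{e1}\\
\eta\,\dd\nu&=\big[F\zeta-K\nu+O(\eta^{1/3})\big]\dd t
+(k-\check k)\,\dd B,\label{e2}\\
\eta\,\dd G&=\big[\check\gamma F^\top+\Gamma H^\top-GK+O(\eta^{1/3})\big]\dd t
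+\psi\check\gamma f''(t,\check Y_t)[G\,\dd B],\label{e3}
\end{align}
where $\check L=\psi S'[\mu]$. The largest terms absorbed in the three drift
remainders are $\check k^2$, $\check k\nu$ and $G\check k$, respectively. Also
$\dd\mu=(A\mu+O(\psi))\,\dd t+G\,\dd\check R$.

Lemma \ref{L1}, applied to \eqref{e1} and \eqref{e2}, gives successively
\[
\check k=O(\sqrt\eta),\qquad
\check k-\check L=O(\eta^{4/5}+\sqrt\eta\,e_t),\qquad \nu=O(1).
\]
Together with Lemma \ref{L4} this shows that
$k-\check k-\psi S'[\zeta]=O(\eta^{4/5}+\sqrt\eta\,e_t)$. By the product rule,
$z=\nu-N\zeta$ then satisfies
\[
\eta\,\dd z=\big(-Kz+O(\eta^{1/3})\big)\dd t
+O(\eta^{4/5}+\sqrt\eta\,e_t)\,\dd(B,V^1).
\]
Hence
\begin{equation}\label{nu}
\nu-N\zeta=O(\eta^{3/10}+e_t).
\end{equation}

By \eqref{R} and \eqref{N}, the process $\tilde G$ satisfies an equation of the
form \eqref{e3} whose last term is $\psi\check\gamma f''[\ell\,\dd B]$. To
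compare the two noise terms, note that at $(t,\check Y_t)$ we have
$G=g\check K+\pi G$ and $\check\gamma=\check\gamma\pi^\top+\eta Gg^\top$. So at
that point
\[
\check\gamma\,\nabla^2f_j\,G=\check\gamma\,\nabla^2f_j\,g\check K
+\check\gamma\,(\pi^\top\nabla^2f_j\,\pi)\,G
+\eta\,Gg^\top\nabla^2f_j\,\pi G .
\]
The first term differs from $\check\gamma\,(\nabla^2f_j\,\ell)(t,y_t)$ by
$O(\sqrt\eta+e_t)$, and the third is $O(\eta^{9/10})$. The second term,
multiplied by $\psi/\sqrt\eta$, is at most $\omega_\varepsilon|G|$ with a
nonrandom $\omega_\varepsilon\to0$. Indeed, we can take
$\omega_\varepsilon=C\sqrt{\kappa_\varepsilon}$ if $\kappa=0$, and
$\omega_\varepsilon=C\psi\Lambda$ under $\mathcal B$. Thus
\[
\|G_t-\tilde G_t\|_{L^p}\le
C_p\Big(\omega_\varepsilon\sup_s\|G_s\|_{L^p}+\eta^{1/3}+e_t\Big).
\]
The supremum is finite and $\tilde G=O(1)$. It follows that
\begin{equation}\label{G}
G=O(1),\qquad G-\tilde G=O(\omega_\varepsilon+\eta^{1/3}+e_t).
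\end{equation}

We now remove the stopping time. Apply \eqref{sup} with $p>20$ to
\eqref{e1}--\eqref{e3}. It shows that the probability of stopping by the second
or third condition in \eqref{tau} tends to zero. By \eqref{nu} and \eqref{G},
uniformly in $t\le\tau$,
\[
\mu_t=\int_0^t\big(A\mu+\tilde GN(U^*-\mu)\big)\dd s
+\int_0^t\tilde G\,\dd B+o_P(1).
\]
The moments of $\tilde G,N,U^*$ are bounded independently of $\Lambda$.
Gronwall's lemma therefore gives
$\lim_{\Lambda\to\infty}\limsup_{\varepsilon\to0}\widetilde\Pb(\tau\le T)=0$.
The same bounds show that $\mu,\zeta,\check\gamma$ are tight in $C[0,T]$.

By \eqref{G} and Lemma \ref{L5},
\[
GG^\top\rightharpoonup g\Sigma g^\top+gF\check\gamma
+\check\gamma F^\top g^\top+\check\gamma\check\II\check\gamma .
\]
Substituting this in \eqref{ekf} and using Gronwall's lemma, we get
$\check\gamma\to\check\gamma^\kappa$. Next subtract the equation for $\mu$ from
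\eqref{Ustar}, replacing $\beta$ by $NU^*$ according to Lemma \ref{L4}:
\begin{align*}
\zeta_t=u&+\int_0^t\big[(\bar A-\check\gamma\check N^\top N)\zeta
+g(KN-F)\mu\big]\dd s\\
&+\int_0^t\big(\pi b\,\dd V^1-\check\gamma\check N^\top\dd B\big)+o_P(1).
\end{align*}
By Lemma \ref{L5}, the first integrand may be replaced by
$(\bar A-\check\gamma^\kappa\II^\times)\zeta$. The bracket of the martingale
converges to
$\int_0^t(Q+\check\gamma^\kappa\check\II\check\gamma^\kappa)\,\dd s$, so its
limit is a Gaussian martingale independent of $u$. Hence
$\zeta_t\Rightarrow\mathcal N(0,E_t)$. By Lemma \ref{L3}, $U_t-\mu_t$ has the
same limit under the true law.

It remains to prove the criterion. By Theorem \ref{T2}, $U_t-m_t$ is
asymptotically $\mathcal N(0,\gamma^\kappa_t)$ and independent of $X^t$. Taking
characteristic functions, we find
$m_t-\mu_t\Rightarrow\mathcal N(0,E_t-\gamma^\kappa_t)$. So the EKF is
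asymptotically optimal exactly when $E\equiv\gamma^\kappa$. By \eqref{ric} and
\eqref{E}, the difference $E-\gamma^\kappa$ solves a linear equation with zero
initial value and forcing term
\[
\Omega=\check\gamma^\kappa\check\II\check\gamma^\kappa
-\check\gamma^\kappa\II^\times\gamma^\kappa
-\gamma^\kappa(\II^\times)^\top\check\gamma^\kappa
+\gamma^\kappa\II\gamma^\kappa .
\]
For $z\in\RR^d$ put $v=\gamma^\kappa z$ and $\check v=\check\gamma^\kappa z$.
With the Hilbert--Schmidt norm,
\[
z^\top\Omega z=\big|S^{-1}F(\check v-v)\big|^2
+\frac\kappa2\big|S^{-1/2}\big(\check S[\check v]-S'[v]\big)\big|^2 .
\]
If $\kappa=0$, or if $\check S[v]=S'[v]$ on the range of $\gamma^\kappa$, then
$\gamma^\kappa$ solves the equation for $\check\gamma^\kappa$. Hence the two
coincide and $\Omega\equiv0$. Conversely, let $\Omega\equiv0$. Both squares
vanish, so
$\check\gamma^\kappa\check\II\check\gamma^\kappa=\gamma^\kappa\II\gamma^\kappa$
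and therefore $\check\gamma^\kappa=\gamma^\kappa$. For $\kappa>0$ this gives
$\check S[v]=S'[v]$ on the range of $\gamma^\kappa$, which is the stated
condition.
\end{proof}

We say that the conditional law is {\it asymptotically Gaussian} if, for every
$t$, the $d_{BL}$ distance from $\mathcal L(U_t|X^t)$ to the set of Gaussian
laws tends to zero in probability. Degenerate Gaussian laws are allowed.

\begin{theorem}\label{T5}
Fix $\psi_\varepsilon$ satisfying \eqref{regime}, and consider all systems
satisfying $\mathcal A$ with centred Gaussian $u$.

{\rm(i)} The EKF is asymptotically optimal for all of them if and only if
$\psi^3/\varepsilon\to0$.

{\rm(ii)} The conditional law is asymptotically Gaussian for all of them if and
only if $\psi^5/\varepsilon\to0$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorems \ref{T4} and \ref{T2}. For necessity we use
the system
\begin{equation}\label{cex}
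\dd X=Y^1\dd t+\varepsilon\,\dd W,\qquad
\dd Y^1=\psi\,\varsigma(Y^2)\,\dd V,\quad Y^1_0=0,\qquad Y^2\equiv\psi v,
\end{equation}
with $v\sim\mathcal N(0,1)$.

(i) Take $\varsigma(y)=1+y$. In \eqref{ekf} the entry $\check\gamma_{12}$ solves
a homogeneous linear equation with zero initial value, so $\check Y^2\equiv0$.
Suppose that $\psi^3/\varepsilon\ge\kappa>0$ along a subsequence. Adding noise
to $X$ and using Theorem \ref{T2}(ii), we get
\[
\limsup\Ex\,\mathrm{Var}(v|X^T)\le(1+\kappa T/2)^{-1}<1 .
\]
So $\Ex(v|X^T)$ has variance bounded away from zero. Its fourth moment is
bounded, hence it does not tend to zero in probability.

(ii) Take $\varsigma(y)=1+\sin^2y$ and a subsequence along which
$\psi^5/\varepsilon\to\lambda\in(0,\infty]$. Let first $\lambda<\infty$. Up to a
known factor, $X$ is the observation in \eqref{cex} with $\varsigma(y)=1+y$,
noise levels $\psi'=\sqrt\eta$ and $\varepsilon'=\eta^{3/2}$, and $v$ replaced
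by
\[
v'=\eta^{-1/2}\sin^2(\psi v)\longrightarrow\sqrt\lambda\,v^2 .
\]
For this auxiliary system $\kappa=1$ and $\rho\to0$, and \eqref{Rstar} reads
$\dd R=h_2v'\dd t+\dd B^*$. The log-likelihood in that model is
$v'\Delta-(v')^2\mathcal J/2$. Here $\mathcal J=\int_0^Th_2^2\,\dd t\to T/2$ by
Lemma \ref{L5}, and $\Delta=\int_0^Th_2\,\dd R$ is bounded in probability.

Apply Theorem \ref{T1} for each fixed $v$ and use dominated convergence. The
conditional law of $v$ is then asymptotically equivalent, in total variation, to
the law with density proportional to
\[
\exp\big(-v^2/2+\sqrt\lambda\,\Delta v^2-\lambda Tv^4/4\big).
\]
For bounded $\Delta$ these laws form a compact set which contains no Gaussian
law.

Let now $\lambda=\infty$. By adding noise we can pass to any finite value
$\lambda'$. The statistic $\Delta/(\mathcal J\sqrt{\lambda'})$ then estimates
$v^2$ with limit error $\mathcal N(0,2/(\lambda'T))$. Since $\lambda'$ is
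arbitrary, the conditional law of $v^2$ concentrates at its true value. The
conditional law of $v$ is symmetric, so it approaches the law with equal masses
at $\pm v$, which is not Gaussian.
\end{proof}

\section{Discussions}

The two exponents have a simple heuristic meaning. The observations resolve the
signal $f(t,Y_t)$ down to the time scale $\eta$. This gives about $1/\eta$
increments, which measure the volatility $S(t,Y_t)$ with precision $\sqrt\eta$.
The linear part of its fluctuation has size $\psi$ and becomes visible when
$\psi^3\asymp\varepsilon$. The quadratic part has size $\psi^2$ and becomes
visible when $\psi^5\asymp\varepsilon$.

For the model of \cite{Kut20}, take the state $(Y,\vartheta)$ and divide the
observation equation by its noise coefficient. Then $Q=0$, and in the direction
of $\vartheta$ Theorem \ref{T3} gives
$\mathrm I_\kappa=\kappa\int_0^T(\partial_\vartheta S)^2/(2S)\,\dd t$. Since
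$\kappa_\varepsilon/\psi^2=\psi/\varepsilon$, this agrees with the rate and the
Fisher information found there. In a linear model the volatility can reveal only
parameters. In a nonlinear one it reveals the state as well.

To see the consequences, consider
\[
\dd X=Y^1\phi(Y^2)\,\dd t+\varepsilon\,\dd W,\quad
\dd Y^1=\psi\,\varsigma(Y^2)\,\dd V_1,\quad \dd Y^2=\psi q\,\dd V_2,
\]
with $\phi(0)=\varsigma(0)=1$, $Y^1_0=0$ and
$Y^2_0\sim\mathcal N(0,\psi^2p_0)$. For smooth $\phi$ and bounded smooth
$\varsigma$, conditions $\mathcal A_1$--$\mathcal A_3$ and $\mathcal B$ hold. Put
$r=\phi'(0)$ and $s=\phi'(0)+\varsigma'(0)$. The only nonzero entries of
$\gamma^\kappa,\check\gamma^\kappa,E$ are the $(2,2)$ entries. We denote them by
$p,\check p,\bar p$. They start at $p_0$ and satisfy
\[
\dot p=q^2-\frac{\kappa s^2p^2}2,\qquad
\dot{\check p}=q^2-\frac{\kappa r^2\check p^2}2,\qquad
\dot{\bar p}=q^2-\kappa rs\,\check p\,\bar p+\frac{\kappa r^2\check p^2}2 .
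\]

{\it Higher state noise can make smaller filtering errors.} Let
$\varsigma\equiv1$ and $q=r=1$, so that $Y$ is a planar Brownian motion. Take
$\psi=\theta\varepsilon^{1/3}$, and keep the variance of $Y_0^2$ equal to
$v_0\varepsilon^{2/3}$, where $v_0>0$ does not depend on $\theta$. The optimal
mean square error is $\varepsilon^{2/3}(v_t+o(1))$, where $v=\theta^2p$ solves
\[
\dot v=\theta^2-\theta v^2/2 .
\]
At $\theta=0$ we have $\partial v_t/\partial\theta=-v_0^2t/2$, while
$v_t\to\infty$ as $\theta\to\infty$. So for each $t>0$ the limit error first
decreases with the state noise, and it attains its minimum at a positive level.
This cannot happen in a linear Gaussian system with known coefficients, where
the solution of the Riccati equation is monotone in the state noise.

{\it Higher observation noise can make smaller errors of the EKF.} Let $q=0$,
$r=1$ and $\varsigma=1/\phi$, with $\phi$ bounded away from zero. This is the
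unidentifiable case pointed out in \cite{Kut20}. The observations say nothing
about $Y^2$, and $p\equiv p_0$. However,
\[
\check p_t=\frac{p_0}{1+\kappa p_0t/2},\qquad \bar p_t=2p_0-\check p_t .
\]
As $\kappa$ grows, the limit of the reported variance falls to zero, while the
variance of the limit error rises to twice the optimal value. For given $\psi$,
a larger $\varepsilon$ means a smaller $\kappa$ and a smaller error. False
information gain in the EKF is well known in applications \cite{HMR10}, and so
is the practice of underweighting precise measurements \cite{ZDB10}. Theorem
\ref{T4} shows that for our class of systems the effect begins at
$\varepsilon\asymp\psi^3$.

{\sl Remark.} Our results concern errors of order $\psi$ on a fixed time
interval. They do not cover a degenerate matrix $\Sigma$ or an unknown value of
$f(0,Y_0)$. For $\kappa>0$ without condition $\mathcal B$, equation \eqref{e3}
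keeps a multiplicative noise in the limit, and we have not determined the
behaviour of the EKF. Theorems \ref{T1}--\ref{T3} and \ref{T5} do not use this
condition.

\begin{thebibliography}{99}

\bibitem{BHMR14} Bibinger, M., Hautsch, N., Malec, P. and Rei\ss, M. (2014)
Estimating the quadratic covariation matrix from noisy observations: local
method of moments and efficiency. {\it Ann. Statist.} 42, 1312--1346.

\bibitem{BJ65} Bryson, A.E. and Johansen, D.E. (1965) Linear filtering for
time-varying systems using measurements containing colored noise. {\it IEEE
Trans. Automat. Control} 10, 4--10.

\bibitem{FP89} Fleming, W.H. and Pardoux, E. (1989) Piecewise monotone filtering
with small observation noise. {\it SIAM J. Control Optim.} 27, 1156--1181.

\bibitem{GJ01} Gloter, A. and Jacod, J. (2001) Diffusions with measurement
errors. I. Local asymptotic normality. {\it ESAIM Probab. Stat.} 5, 225--242.

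\bibitem{HMR10} Huang, G.P., Mourikis, A.I. and Roumeliotis, S.I. (2010)
Observability-based rules for designing consistent EKF SLAM estimators.
{\it Int. J. Robot. Res.} 29, 502--528.

\bibitem{JL97} Joannides, M. and Le Gland, F. (1997) Nonlinear filtering with
continuous time perfect observations and noninformative quadratic variation.
{\it Proc. 36th IEEE Conference on Decision and Control}.

\bibitem{Kur25} Kurisaki, M. (2025) Asymptotic expansion for nonlinear filtering
in the small system noise regime. arXiv:2509.23920.

\bibitem{Kur26} Kurisaki, M. (2026) Finite-dimensional recursions for
small-noise expansions in nonlinear filtering. arXiv:2609.18229.

\bibitem{Kut94} Kutoyants, Yu.A. (1994) {\it Identification of Dynamical Systems
with Small Noise.} Kluwer, Dordrecht.

\bibitem{Kut19} Kutoyants, Yu.A. (2019) On parameter estimation of the hidden
Ornstein--Uhlenbeck process. {\it J. Multivariate Anal.} 169, 248--263.

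\bibitem{Kut20} Kutoyants, Yu.A. (2020) Hidden Markov model where higher noise
makes smaller errors. arXiv:2010.07596.

\bibitem{Kut25} Kutoyants, Yu.A. (2025) Extended adaptive Kalman filter with low
noise observations. {\it Probab. Uncertain. Quant. Risk} 10, 443--470.

\bibitem{LS01} Liptser, R.S. and Shiryaev, A.N. (2001) {\it Statistics of Random
Processes}, I, II, 2nd ed. Springer, Berlin.

\bibitem{Lju79} Ljung, L. (1979) Asymptotic behavior of the extended Kalman
filter as a parameter estimator for linear systems. {\it IEEE Trans. Automat.
Control} 24, 36--50.

\bibitem{NKW25} Mbouandi Njiasse, I., Ouabo Kamkumo, F. and Wunderlich, R.
(2025) Convergence of the extended Kalman filter with small and state-dependent
noise. arXiv:2511.10814.

\bibitem{Meh70} Mehra, R.K. (1970) On the identification of variances and
adaptive Kalman filtering. {\it IEEE Trans. Automat. Control} 15, 175--184.

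\bibitem{Pic86} Picard, J. (1986) Nonlinear filtering of one-dimensional
diffusions in the case of a high signal-to-noise ratio. {\it SIAM J. Appl.
Math.} 46, 1098--1125.

\bibitem{Pic91} Picard, J. (1991) Efficiency of the extended Kalman filter for
nonlinear systems with small noise. {\it SIAM J. Appl. Math.} 51, 843--885.

\bibitem{Pic93} Picard, J. (1993) Estimation of the quadratic variation of
nearly observed semimartingales with application to filtering. {\it SIAM J.
Control Optim.} 31, 494--517.

\bibitem{Rei11} Rei\ss, M. (2011) Asymptotic equivalence for inference on the
volatility from noisy observations. {\it Ann. Statist.} 39, 772--802.

\bibitem{ZDB10} Zanetti, R., DeMars, K.J. and Bishop, R.H. (2010) Underweighting
nonlinear measurements. {\it J. Guid. Control Dyn.} 33, 1670--1675.

\end{thebibliography}
\end{document}
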